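# The Sharp Coherence Threshold for Polynomial-Time List Recovery of Piecewise Sparse Ternary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when coherence bounds permit efficient recovery of piecewise sparse ternary signals. The matrix has $n$ unit columns in $N$ blocks, and the coherence between blocks $i$ and $k$ is at most $\mu c_{ik}$. The $i$-th piece of the signal has at most $\sigma_i/\mu$ nonzero entries, each equal to $\pm1$. The vector $\sigma$ and the matrix $C=(c_{ik})$, positive off its diagonal, are arbitrary but fixed. We define a region of vectors $\sigma$ by $N\times N$ semidefinite conditions. First, outside this region, a deterministic polynomial-time algorithm lists all signals consistent with the measurements, at any fixed noise level. Second, in its interior, there can be $n^{\Omega(\log n)}$ solutions. Under the randomized exponential time hypothesis, finding even a unique solution there takes time $n^{\Omega(\log n)}$, and we give a matching upper bound. Third, we find the polynomial-time threshold for noiseless real signals, which is different in general. For two blocks with orthonormal columns and cross coherence at most $\mu$, the threshold is $\min\{\sigma_1,\sigma_2\}=1$ for ternary signals and $\sigma_1\sigma_2=1$ for real signals.

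**AMS subject classifications:** 94A12, 68Q17

**Key words:** Ternary sparse signal, piecewise sparsity, mutual coherence, list recovery, exponential time hypothesis.

## 1. Introduction

Sparse recovery asks for a vector $x\in\mathbb R^n$ with few nonzero entries, given

$$b=Ax+v,\qquad \|v\|_2\le\epsilon, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has unit columns $a_j$. Suppose that distinct columns have inner products of modulus at most $\mu$. Then $\mu<1/(2s-1)$ guarantees noiseless recovery of every $s$-sparse signal by $\ell_1$ minimization or orthogonal matching pursuit [7, 11, 20]. Wen and Li [21] obtained this condition for binary matching pursuit. Liu and Li [17] obtained it for ternary signals, whose entries lie in $\{0,1,-1\}$.

More can be said when $A=[A_1,\dots,A_N]$ consists of blocks, with column sets $\Omega_1,\dots,\Omega_N$. We describe the matrix and the corresponding pieces $x^{(i)}$ of the signal by

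$$|\langle a_j,a_{j'}\rangle|\le\mu c_{ik}\quad(j\in\Omega_i,\ j'\in\Omega_k,\ j\ne j'), \tag{1.2}$$

$$\|x^{(i)}\|_0\le\sigma_i/\mu\quad(i=1,\dots,N). \tag{1.3}$$

The model of [14, 17] has $c_{ii}=\alpha_i\in[0,1]$ and $c_{ik}=1$ for $i\ne k$. In this notation, [17, Theorem 3.6] shows that piecewise ternary generalized orthogonal matching pursuit (PTGOMP) succeeds for small noise if

$$2(C\sigma)_i<1+\alpha_i\mu\quad\text{for all }i. \tag{1.4}$$

For real signals, block conditions are known for orthonormal bases [9, 11] and for more general blocks [13, 14].

All these conditions force the solution to be unique, and the sharpness examples in [4, 17] exhibit two signals with equal measurements. Such examples do not show where efficient recovery ends. An algorithm could return both signals, and on other instances with the same parameters the solution may be unique.

Some results go beyond uniqueness. Dragotti and Lu [8] list all solutions for the Fourier and identity bases when $\sigma_1\sigma_2<1/2$. Their method uses Prony's algorithm and extends to certain other structured pairs. Abo Khamis, Gilbert, Ngo and Rudra [1] bound the number of solutions with limited overlap and ask for efficient list algorithms. On the negative side, Çivril [6] proves hardness of sparse approximation at coherence $s^{-1+\varepsilon}$ under the unique games conjecture. Lin, Mirrokni and Woodruff [16] give a conditional lower bound in terms of the restricted condition number.

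This paper locates the boundary of polynomial-time list recovery for every fixed $N$ and every fixed $C$ with positive off-diagonal entries. We define regions $\mathcal H_{\rm ter}\subseteq\mathcal H_{\rm real}$ and prove the following for fixed $\sigma$.

1. If $\sigma\notin\mathcal H_{\rm ter}$, all ternary solutions of (1.1) and (1.3) can be listed in polynomial time, for any fixed $\epsilon$. If $\sigma\notin\mathcal H_{\rm real}$, the same holds for real solutions with $\epsilon=0$. No bound on the redundancy or operator norm of $A$ is needed.
2. In the interior of the respective region, the list can have size $n^{\Omega(\log n)}$. Under the randomized exponential time hypothesis, even a solution promised to be unique takes time $n^{\Omega(\log n)}$ to find. For ternary signals, time $n^{O(\log n)}$ always suffices.

The two regions measure the value of knowing the alphabet. For two blocks with orthonormal columns, (1.4) requires $\max\{\sigma_1,\sigma_2\}<1/2$. Ternary signals can in fact be listed in polynomial time whenever $\min\{\sigma_1,\sigma_2\}<1$, however large the other fixed parameter is. Real signals cannot be once $\sigma_1\sigma_2>1$.

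The algorithm tries to imitate the undiscovered part of the signal by a vector with tiny entries. If this is impossible, the attempt reveals part of the support. If it is possible, the limiting Gram matrices give a hard family of instances.

Several tools are borrowed. Turning the failure of a relaxation into hardness is in the spirit of Raghavendra [19]. We use the relaxation method [2], an energy decrement as in weak regularity [10], and Maurey's sampling argument [18]. The lower bound uses affine polar graphs [3] and a linear encoding of assignments related to that of Lin [15].

Section 2 contains the definitions. Section 3 gives the algorithm and the main theorems. Section 4 computes explicit thresholds, and Section 5 concludes. The two longer proofs are in the appendices.

## 2. Notations and preliminaries

For a set $T$ of columns, $z_T$ agrees with $z$ on $T$ and vanishes elsewhere. We write $E=A^{\rm T}A-I$, $\mathbf 1$ for the all-ones vector, and $\delta_{ik}$ for the Kronecker symbol. Inequalities between vectors are componentwise.

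Throughout, we fix $N$, a symmetric matrix $C\in[0,1]^{N\times N}$ with positive off-diagonal entries, a positive rational vector $\sigma$, and a rational $\epsilon\ge0$. Let $K=\lceil\sum_i\sigma_i\rceil$. Constants, including the degrees of polynomials, may depend on these data.

**Definition 2.1.** *An instance is a rational triple $(A,\mu,b)$ such that $0<\mu\le1$, the columns of $A$ are unit vectors, and (1.2) holds. A vector is admissible if it satisfies (1.3).*

Polynomial time refers to the bit length of the instance. Time bounds of the form $n^{\kappa\log n}$ omit a factor polynomial in this length.

For $z\in\mathbb R^n$, put

$$\ell_i(z)=\mu\|z^{(i)}\|_1,\qquad d_i(z)=\mu\|z^{(i)}\|_2^2,\qquad Q(z)_{ik}=\mu\langle A_iz^{(i)},A_kz^{(k)}\rangle .$$

The matrix $Q(z)$ is positive semidefinite, and $\mathbf 1^{\rm T}Q(z)\mathbf 1=\mu\|Az\|_2^2$. Expanding inner products and using (1.2) gives

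$$|Q(z)_{ik}-\delta_{ik}d_i(z)|\le c_{ik}\ell_i(z)\ell_k(z), \tag{2.1}$$

$$\big|\mu\|Az\|_2^2-\mu\|z\|_2^2\big|\le(\mu\|z\|_1)^2,\qquad \|Ez\|_\infty\le\mu\|z\|_1. \tag{2.2}$$

If $z$ is admissible, the Cauchy–Schwarz inequality gives

$$\ell_i(z)^2\le\sigma_id_i(z),\qquad(\mu\|z\|_1)^2\le K\mu\|z\|_2^2,\qquad\|Az\|_2^2\le2K\|z\|_2^2. \tag{2.3}$$

If $z$ is also ternary, then $d(z)=\ell(z)\le\sigma$.

**Definition 2.2.** *An obstruction consists of vectors $\ell,d\in[0,\infty)^N$ with $\ell\ne0$ and positive semidefinite $N\times N$ matrices $B,W$ such that*

$$W\mathbf 1=0,\qquad |B_{ik}|\le c_{ik}\ell_i\ell_k,\qquad |B_{ik}+W_{ik}-\delta_{ik}d_i|\le c_{ik}\ell_i\ell_k \tag{2.4}$$

*for all $i,k$. Define*

$$\mathcal H_{\rm ter}=\{\sigma>0:\text{ some obstruction has }d=\ell\le\sigma\},$$

$$\mathcal H_{\rm real}=\{\sigma>0:\text{ some obstruction has }\ell_i^2\le\sigma_id_i\text{ for all }i\}.$$

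Informally, each block's contribution to $b$ has two parts. One can be imitated by many tiny coefficients, and these parts have Gram matrix $B$. The other parts cancel across the blocks and have Gram matrix $W$.

Both regions are preserved when $\sigma$ increases. Hence $\sigma$ is an interior point exactly when $\lambda\sigma$ belongs to the region for some $\lambda<1$.

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n_0$ variables in time $O(2^{cn_0})$.

**Lemma 2.1** ([5, 12])**.** *Under rETH, there is $c>0$ such that no bounded-error algorithm decides, in time $O(2^{cm_0})$, the satisfiability of 3-CNF formulas with $m_0$ clauses and at most one satisfying assignment.*

*Proof.* For each $\varepsilon>0$, the sparsification lemma [12] writes a 3-CNF formula as a disjunction of at most $2^{\varepsilon n_0}$ such formulas on the same variables. Each has $O_\varepsilon(n_0)$ clauses, and the time is $2^{\varepsilon n_0}\operatorname{poly}(n_0)$. Having at most one satisfying assignment is inherited by each of them.

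If the lemma failed, formulas with at most one satisfying assignment could therefore be decided in time $O(2^{\varepsilon n_0})$ for every $\varepsilon>0$. By [5], this implies randomized algorithms with the same bounds for all of 3-SAT. □

## 3. Theoretical analysis of recovery for piecewise sparse signals

### 3.1. Branching piecewise pursuit algorithm

In this subsection we treat two cases together.

- In the *ternary case*, $\sigma\notin\mathcal H_{\rm ter}$, and a *signal* is an admissible ternary vector.
- In the *real case*, $\sigma\notin\mathcal H_{\rm real}$, and a *signal* is an admissible vector $x$ with $\mu\|x\|_2^2\le K$.

In both cases, signals satisfy $\mu\|x\|_2^2\le K$ and $\mu\|x\|_1\le K$. Restrictions of signals are signals.

The first lemma says that a vector which imitates a substantial signal cannot have small Euclidean norm. Let $Z_\gamma=(\gamma\mathbb Z\cap[-1,1])^N$.

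**Lemma 3.1.** *For every $\theta>0$ there is $\gamma\in\{1,1/2,1/3,\dots\}$ with the following property in every instance. Let $y$ be a signal with $\mu\|y\|_1\ge\theta$, and let $u\in\mathbb R^n$ satisfy*

*(a) $\ell_i(u)\le\ell_i(y)+\gamma$ for all $i$;*

*(b) $\zeta^{\rm T}Q(u)\zeta\le\zeta^{\rm T}Q(y)\zeta+\gamma$ for all $\zeta\in Z_\gamma$;*

*(c) $\mu\langle Au,Ay\rangle\ge\mu\|Ay\|_2^2-\gamma$.*

*Then $\mu\|u\|_2^2\ge\gamma$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\gamma\to0$, and hence $d(u)\to0$. By (a) and (2.1), we may pass to a subsequence along which

$$\ell(y)\to\ell,\qquad d(y)\to d,\qquad Q(y)\to Q,\qquad Q(u)\to B.$$

Then $\sum_i\ell_i\ge\theta$ and $B\succeq0$. By (b), $W=Q-B\succeq0$. By (c),

$$\mu\|Au\|_2^2\ge2\mu\langle Au,Ay\rangle-\mu\|Ay\|_2^2\ge\mu\|Ay\|_2^2-2\gamma .$$

Thus $\mathbf 1^{\rm T}W\mathbf 1\le0$, which forces $W\mathbf 1=0$. Applying (2.1) to $u$ and to $y$ gives the two inequalities in (2.4).

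We have obtained an obstruction. It has $d=\ell\le\sigma$ in the ternary case and $\ell_i^2\le\sigma_id_i$ in the real case. This contradicts the assumption on $\sigma$. □

Given a rational accuracy $\eta>0$, take $\gamma$ from Lemma 3.1 with $\theta=\eta/2$, and set

$$\tau=\min\Big\{\frac\eta2,\frac{\gamma}{9KN}\Big\},\qquad R=\frac{64K^2}{\gamma^2},\qquad M=\frac{8K^2R}{\gamma}.$$

For $g\in\mathbb R^n$, let $\mathcal F_g$ consist of the following convex functions of $u$:

$$\ell_i(u)\quad(1\le i\le N),\qquad\zeta^{\rm T}Q(u)\zeta\quad(\zeta\in Z_\gamma),\qquad-\mu\langle g,u\rangle .$$

Their number is a constant. Below, to *branch* means to continue separately with every possible choice.

---

**Algorithm 3.1** Branching Piecewise Pursuit Algorithm

**Input:** $A,\mu,b$.

**Output:** all vectors recorded in step 2, over all branches.

**Initialization:** $T=\emptyset$.

Repeat steps 1–5 a total of $R+1$ times.

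1. Branch over $\pi\in\mathbb Z^n$ with $\|\pi\|_1\le KM/\tau^2$. Set $z=\frac{\tau}{\mu M}(E\pi)_T$.
2. Set $g=A^{\rm T}(b-Az)$ and record $z+g$.
3. For each $f\in\mathcal F_g$, branch over a level $\hat f\in\tau\mathbb Z\cap[-4K^2,4K^2]$.
4. Start from $u=0$ in the space of vectors supported off $T$. While some $f\in\mathcal F_g$ has $f(u)>\hat f+\tau$, take a subgradient $\nabla$ of $f$ at $u$ in this space, and replace $u$ by $u-\tau\nabla/(16K\mu n^2)$. Make at most $16K^2n^2/\tau^2$ updates.
5. Replace $T$ by $T\cup\{j:|u_j|\ge\gamma/(4K)\}$.

---

For $\ell_i$ we use the subgradient $\mu\operatorname{sign}(u)_{\Omega_i}$, with $\operatorname{sign}(0)=0$.

**Proposition 3.1.** *Algorithm 3.1 runs in polynomial time. In either case above, suppose that $\epsilon^2\mu\le\tau^2$. For every signal $x$ satisfying (1.1), the output contains a vector $\hat x$ with*

$$\|\hat x-x-A^{\rm T}v\|_\infty\le\eta. \tag{3.1}$$

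The proof is given in Appendix A.

### 3.2. Sufficient condition for ternary signals

**Theorem 3.1.** *Fix $C,\sigma,\epsilon$. All admissible ternary vectors $x$ with $\|b-Ax\|_2\le\epsilon$ can be listed deterministically*

*(1) in polynomial time, if $\sigma\notin\mathcal H_{\rm ter}$;*

*(2) in time $n^{O(\log n)}$, for every $\sigma$.*

*Proof.* If $\mu$ exceeds a fixed positive constant, the sparsity is bounded and exhaustive search takes polynomial time. We may therefore assume that $\epsilon^2\mu\le1/32$, and in (1) also that $\epsilon^2\mu\le\tau^2$.

We first show that it suffices to produce a list satisfying (3.1) with $\eta=1/4$. Let $J=\{j:|\langle a_j,v\rangle|\ge1/4\}$. Summing these columns with suitable signs and using (2.2) gives

$$|J|/4\le\epsilon\sqrt{|J|+\mu|J|^2}.$$

Hence $|J|\le32\epsilon^2$. Rounding $\hat x$ recovers $x$ outside $J$. We try all changes of at most $32\epsilon^2$ entries to ternary values. We retain the admissible ternary vectors whose residual has norm at most $\epsilon$. Proposition 3.1 now proves (1).

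For (2), let $x\ne0$. Sample $L=\lceil33K^2\ln(2n)\rceil$ indices $j_1,\dots,j_L$ independently and uniformly from its support. With $e_j$ denoting the standard unit vectors, set

$$z=\frac{\|x\|_0}{L}\sum_{t=1}^Lx_{j_t}e_{j_t}.$$

Each $(Ez)_j$ is an average of independent variables in $[-K,K]$ with mean $(Ex)_j$. By Hoeffding's inequality,

$$\Pr\{\|E(x-z)\|_\infty>1/4\}\le2n\,e^{-L/(32K^2)}<1.$$

We enumerate all $n^{O(\log n)}$ possible vectors $z$, including zero. Since

$$z+A^{\rm T}(b-Az)=x+E(x-z)+A^{\rm T}v, \tag{3.2}$$

one of them yields (3.1). □

### 3.3. Sufficient condition for real signals

**Theorem 3.2.** *Fix $C$ and $\sigma\notin\mathcal H_{\rm real}$. All admissible real solutions of $Ax=b$ can be listed in deterministic polynomial time.*

*Proof.* We first show that, for a constant $\delta>0$,

$$\|Ay\|_2^2\ge\delta\|y\|_2^2\quad\text{for every admissible }y. \tag{3.3}$$

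Normalize $\mu\|y\|_2^2=1$. If $\mu\|y\|_1<1/2$, then (2.2) gives $\mu\|Ay\|_2^2\ge3/4$. Otherwise apply Lemma 3.1 with $\theta=1/2$ and $u=0$. Conditions (a) and (b) hold and the conclusion fails, so (c) must fail. Thus (3.3) holds with $\delta=\min\{3/4,\gamma\}$ for this $\gamma$.

Fix a solution $x$ with support $S$. We grow a set $\Lambda\subseteq S$, starting from $\Lambda=\emptyset$. Let $r$ be the least squares residual of $b$ on $\Lambda$. Then $r=Ah$, where $h$ is supported on $S$ and agrees with $x$ on $S\setminus\Lambda$. If $r=0$, then $h=0$ and we have found $x$.

Otherwise, rescale $r$ and $h$ by the same power of two so that $\delta/4\le\mu\|r\|_2^2\le\delta$. The least squares property gives $\|r\|_2\le\|Ah_{S\setminus\Lambda}\|_2$. By (2.3) and (3.3),

$$\mu\|h\|_2^2\le1,\qquad\mu\|h\|_1\le K,\qquad\mu\|h_{S\setminus\Lambda}\|_2^2\ge\frac{\delta}{8K}.$$

*Case 1: $\|h\|_\infty>2K$.* We have $A^{\rm T}r=h+Eh$ and $\|Eh\|_\infty\le K$. Hence an entry of $A^{\rm T}r$ of largest modulus has its index in $S$. This index is outside $\Lambda$, where $A^{\rm T}r$ vanishes. Add it to $\Lambda$.

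*Case 2: $\|h\|_\infty\le2K$.* Apply Proposition 3.1 to $r=Ah$, with $\epsilon=0$ and $\eta=\delta/(32K^2)$. For a suitable output $\hat h$, the set $U=\{j\notin\Lambda:|\hat h_j|>\eta\}$ lies in $S$. The other entries of $h_{S\setminus\Lambda}$ have modulus at most $2\eta$. They contribute at most $2\eta K=\delta/(16K)$ to $\mu\|h_{S\setminus\Lambda}\|_2^2$. Therefore

$$4K^2\mu|U|\ge\frac{\delta}{16K}.$$

Add $U$ to $\Lambda$.

There are at most $n$ iterations. Since $\mu|S|\le K$, Case 2 occurs at most $64K^4/\delta$ times. Branch over the iterations at which it occurs and over the corresponding outputs $\hat h$. Stop each branch after $n$ iterations, or if its selected columns become dependent.

This gives polynomially many branches, and one of them finds $x$. Finally, discard all outputs that are not admissible solutions. □

### 3.4. Sharpness of the conditions

**Theorem 3.3.** *Fix $C$, and let $\sigma$ be an interior point of $\mathcal H_{\rm ter}$.*

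*(1) For some $\kappa>0$ and infinitely many $n$, there is an instance in which $Ax=b$ has at least $n^{\kappa\log n}$ admissible ternary solutions.*

*(2) Under rETH, there is $\kappa>0$ such that no randomized algorithm running in time $n^{\kappa\log n}$ finds an admissible ternary solution of $Ax=b$ with probability at least $2/3$ whenever one exists. This holds even under the promise that it is the only admissible real solution.*

*If $\sigma$ is an interior point of $\mathcal H_{\rm real}$, both statements hold with real solutions in place of ternary ones.*

The proof is given in Appendix B.

**Remark 3.1.** For each alphabet, Theorems 3.1–3.3 leave at most one value of $\sigma$ unclassified on each ray from the origin. The polynomial in the upper bounds has a large degree, which depends on the constant obtained by compactness in Lemma 3.1. Algorithm 3.1 establishes the threshold and is not proposed as a practical replacement for PTGOMP.

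## 4. Explicit thresholds and comparisons

We now take the model of [14, 17], with $c_{ii}=\alpha_i$ and $c_{ik}=1$ for $i\ne k$. Define

$$\Gamma_{ik}=c_{ik}+\sqrt{\alpha_i\alpha_k}.$$

**Lemma 4.1.** *Every obstruction satisfies $d_i\le\ell_i(\Gamma\ell)_i$ for all $i$. For every nonzero $\ell\ge0$, some obstruction attains equality for all $i$.*

*Proof.* Positive semidefiniteness gives $B_{ik}\le\sqrt{B_{ii}B_{kk}}\le\sqrt{\alpha_i\alpha_k}\,\ell_i\ell_k$. By (2.4), $\delta_{ik}d_i\le W_{ik}+\Gamma_{ik}\ell_i\ell_k$. Summing over $k$ proves the inequality.

For equality, take $d_i=\ell_i(\Gamma\ell)_i$ and

$$B_{ik}=\sqrt{\alpha_i\alpha_k}\,\ell_i\ell_k,\qquad W_{ik}=\delta_{ik}d_i-\Gamma_{ik}\ell_i\ell_k.$$

Here $B\succeq0$, the matrix $W$ is a graph Laplacian with nonnegative weights, and (2.4) holds. □

**Corollary 4.1.** *(1) We have $\sigma\in\mathcal H_{\rm real}$ if and only if the matrix $(\Gamma_{ik}\sqrt{\sigma_i\sigma_k})$ has an eigenvalue at least $1$.*

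*(2) If the blocks can be ordered so that $\sum_{k\ge i}\Gamma_{ik}\sigma_k<1$ for all $i$, then $\sigma\notin\mathcal H_{\rm ter}$.*

*(3) If all $\alpha_i=\alpha$ and all $\sigma_i=\sigma_0$, membership in either region is equivalent to*

$$\sigma_0\big((N-1)(1+\alpha)+2\alpha\big)\ge1.$$

*Proof.* (1) An obstruction with $\ell_i^2\le\sigma_id_i$ gives $\sum_i\ell_i^2/\sigma_i\le\ell^{\rm T}\Gamma\ell$. So the largest eigenvalue $\lambda$ is at least $1$. Conversely, the Perron–Frobenius theorem gives a nonzero $\ell\ge0$ with $\sigma_i(\Gamma\ell)_i=\lambda\ell_i$. If $\lambda\ge1$, the obstruction of Lemma 4.1 has $\sigma_id_i=\lambda\ell_i^2\ge\ell_i^2$.

(2) Suppose that an obstruction has $d=\ell\le\sigma$. The first index $i$ with $\ell_i>0$ satisfies $1\le(\Gamma\ell)_i\le\sum_{k\ge i}\Gamma_{ik}\sigma_k$, a contradiction.

(3) The row sums of $\Gamma$ equal $\rho=(N-1)(1+\alpha)+2\alpha$. Necessity follows from (1) and $\mathcal H_{\rm ter}\subseteq\mathcal H_{\rm real}$. For sufficiency, take $\ell=\mathbf 1/\rho$ in Lemma 4.1, which gives $d=\ell\le\sigma$. □

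**Corollary 4.2.** *Let $N=2$, $\alpha_1=\alpha$ and $\alpha_2=0$. Then $\sigma\in\mathcal H_{\rm real}$ if and only if $\sigma_1(2\alpha+\sigma_2)\ge1$. Moreover, $\sigma\in\mathcal H_{\rm ter}$ if and only if either $2\alpha\sigma_1\ge1$, or*

$$\sigma_1\ge1\quad\text{and}\quad\sigma_2\ge\min\{1-2\alpha,\ \sigma_1(1-2\alpha\sigma_1)\}.$$

*Proof.* The first claim follows from Corollary 4.1(1). For the second, put $d=\ell$ in (2.4). This forces $B_{12}=B_{22}=0$ and $W_{11}=W_{22}=-W_{12}=\ell_2$. Eliminating $B_{11}\in[0,\alpha\ell_1^2]$ leaves

$$\ell_2\le\ell_1\ell_2,\qquad\ell_1-2\alpha\ell_1^2\le\ell_2\le\ell_1+\alpha\ell_1^2.$$

A nonzero solution $\ell\le\sigma$ with $\ell_2=0$ exists exactly when $2\alpha\sigma_1\ge1$. Otherwise we need $1\le\ell_1\le\sigma_1$, and the least possible $\ell_2$ is $\ell_1-2\alpha\ell_1^2$. This concave function attains its minimum at an endpoint. □

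**Example 4.1.** Table 1 compares the conditions for two blocks with orthonormal columns. The first two also ensure uniqueness. The last two are sharp by Theorem 3.3, whose instances need not have square blocks.

Table 1: Polynomial-time guarantees for $\alpha_1=\alpha_2=0$.

| Method | Signals | Condition |
|---|---|---|
| $\ell_1$ minimization, for two bases [9] | real | $2\sigma_1\sigma_2+\max\{\sigma_1,\sigma_2\}<1$ |
| PTGOMP [17] | ternary | $\max\{\sigma_1,\sigma_2\}<1/2$ |
| Theorem 3.2 | real | $\sigma_1\sigma_2<1$ |
| Theorem 3.1 | ternary | $\min\{\sigma_1,\sigma_2\}<1$ |

**Example 4.2.** Let $(\alpha_1,\alpha_2)=(0.2,0)$ and $\sigma=(1.5,0.55)$. By Corollary 4.2, ternary solutions can be listed in polynomial time, whereas $\sigma$ is interior to $\mathcal H_{\rm real}$. The ordering condition of Corollary 4.1(2) fails for both orders. Thus neither that condition nor the eigenvalue condition describes the ternary threshold.

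## 5. Conclusion

For fixed coherence ratios with positive off-diagonal entries, the system (2.4) determines when piecewise sparse ternary signals can be listed in polynomial time, apart from boundary values of $\sigma$. Beyond the threshold, the largest list size is $n^{\Theta(\log n)}$. Under rETH, this is also the complexity of recovering a unique ternary solution. The same system gives the polynomial-time threshold for noiseless real signals. The boundary values, and algorithms of small polynomial degree, remain open.

## Appendix A. Proof of Proposition 3.1

There are constantly many rounds, each with polynomially many branches. Each update in step 4 is an affine map whose coefficients have polynomial bit length and a common denominator independent of the update. Bit lengths therefore stay polynomial, and so does the running time.

Fix $x$. We follow one branch and show that each round either records a vector satisfying (3.1) or makes definite progress. Assume that $\mu|T|\le M$ at the start of a round, and put $y=x-x_T$.

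*Step 1: removing the interference of $x_T$.* We claim that some choice of $\pi$ gives

$$\|E(x_T-z)\|_\infty\le\tau,\qquad\|x_T-z\|_2\le\|x_T\|_2. \tag{A.1}$$

Start from $\pi=0$. If $|(E(x_T-z))_j|>\tau$, add the sign of this entry to $\pi_j$. The vector $w=(Ee_j)_T$ satisfies

$$\|w\|_2^2\le\mu^2|T|\le\mu M,\qquad\langle w,x_T-z\rangle=(E(x_T-z))_j.$$

The update therefore decreases $\|x_T-z\|_2^2$ by more than $\tau^2/(\mu M)$. Its initial value is at most $K/\mu$. So the process stops after at most $KM/\tau^2$ updates, proving the claim. Follow this choice of $\pi$.

If $\mu\|y\|_1<\eta/2$, then (2.2) and (A.1) give $\|E(x-z)\|_\infty\le\tau+\eta/2\le\eta$. By (3.2), the recorded vector satisfies (3.1). From now on, assume that $\mu\|y\|_1\ge\eta/2$.

*Step 2: choosing the levels.* Off $T$ we have

$$g=A^{\rm T}Ay+E(x_T-z)+A^{\rm T}v.$$

Let $w$ be supported off $T$, with $\mu\|w\|_1\le3K$ and $\mu\|w\|_2^2\le K$. Then $\mu\|Aw\|_2^2\le16K^2$ by (2.2). Hence

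$$\big|\mu\langle g,w\rangle-\mu\langle Ay,Aw\rangle\big|\le3K\tau+4K\epsilon\sqrt\mu\le7K\tau. \tag{A.2}$$

By (2.2) and (A.2) with $w=y$, every $f\in\mathcal F_g$ has $|f(y)|\le3K^2$. We may thus follow levels with $f(y)\le\hat f\le f(y)+\tau$.

*Step 3: the relaxation.* Suppose that $\|u-y\|_2\le\|y\|_2$, as is true for $u=0$. Then $\mu\|u\|_2^2\le4K$. We have $\|A^{\rm T}A\|\le n$, and (A.1) gives $\|b-Az\|_2\le2\sqrt{nK/\mu}$. The squared norms of the three kinds of subgradient are therefore at most

$$\mu^2n,\qquad16K\mu n^2,\qquad4K\mu n^2.$$

At an update, convexity gives $\langle\nabla,u-y\rangle\ge f(u)-f(y)>\tau$. So $\|u-y\|_2^2$ decreases by more than $\tau^2/(16K\mu n^2)$, and the supposition is preserved.

Since $\|y\|_2^2\le K/\mu$, the loop ends within its update limit. At that point,

$$\|u-y\|_2\le\|y\|_2,\qquad f(u)\le f(y)+2\tau\quad(f\in\mathcal F_g). \tag{A.3}$$

Conditions (a) and (b) of Lemma 3.1 follow. Also $\mu\|u\|_1\le K+2N\tau\le2K$. Applying (A.2) to $w=u-y$, and (A.3) to the linear function, gives

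$$\mu\langle Ay,A(u-y)\rangle\ge-2\tau-7K\tau\ge-\gamma.$$

This is condition (c). Hence $\mu\|u\|_2^2\ge\gamma$.

*Step 4: progress.* The first inequality in (A.3) is equivalent to $2\langle u,y\rangle\ge\|u\|_2^2$. Thus $\mu\langle u,y\rangle\ge\gamma/2$.

Let $U=\{j:|u_j|\ge\gamma/(4K)\}$. The coordinates outside $U$ contribute at most $\gamma/4$ to $\mu\langle u,y\rangle$. The Cauchy–Schwarz inequality and the bounds $\mu\|u\|_2^2\le4K$ and $\mu\|u\|_1\le2K$ give

$$\mu\|y_U\|_2^2\ge\frac{\gamma^2}{64K},\qquad\mu|U|\le\frac{8K^2}{\gamma}.$$

Each such round decreases $\mu\|x-x_T\|_2^2$ by at least $\gamma^2/(64K)$. This quantity starts at no more than $K$, so there are at most $R$ such rounds. In particular, $\mu|T|\le M$ throughout. One of the $R+1$ rounds therefore records a vector satisfying (3.1). □

## Appendix B. Proof of Theorem 3.3

We combine an obstruction with a matrix whose sparsest top eigenvectors encode satisfying assignments.

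### B.1. A strict rational obstruction

Take an obstruction for $\lambda\sigma$ with $\lambda<1$, and let $\mathcal I=\{i:\ell_i>0\}$. For $i\notin\mathcal I$, (2.4) forces $d_i$ and the $i$-th rows of $B$ and $W$ to vanish. We restrict to $\mathcal I$, where $d_i>0$.

Multiply $\ell,d,B,W$ by a common factor in $(1,1/\lambda)$. The left sides of the inequalities in (2.4) scale linearly and the right sides quadratically. These inequalities are now strict whenever $c_{ik}>0$, and $\ell_i^2/d_i<\sigma_i$. If $c_{ii}=0$, then $B_{ii}=0$ and $W_{ii}=d_i$.

Next make the following arbitrarily small changes.

- Replace $W$ by $P_0W'P_0$, where $W'$ is a nearby rational positive definite matrix and $P_0$ is the orthogonal projection onto $\mathbf 1^\perp$.
- Replace $B$ by the Gram matrix of rational approximations to its Gram vectors, keeping zero vectors equal to zero.
- Set $d_i=W_{ii}$ when $c_{ii}=0$, and approximate the other $d_i$ by rationals.
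- Set $\ell=d$ in the ternary case. In the real case, approximate $\ell$ by a rational vector.

All strict inequalities persist. The obstruction is now rational, and $\ker W=\operatorname{span}\{\mathbf 1\}$. Put

$$D=\operatorname{diag}(d)-W,\qquad\xi_i=d_i/\ell_i,\qquad\beta_i=(D_{ii}-B_{ii})/\ell_i^2.$$

Then $|\beta_i|\le1$, and $\xi_i=1$ in the ternary case.

### B.2. The polar matrix

Let $p$ be an odd prime, $V=\mathbb F_p^\nu\times\mathbb F_p^\nu$, $P=p^\nu$ and $\phi(q,q')=q\cdot q'$. Call a $\nu$-dimensional subspace on which $\phi$ vanishes a *generator*. Define a real matrix indexed by $V$:

$$H_{\omega\omega'}=\begin{cases}1,&\phi(\omega-\omega')=0,\\-1/(p-1),&\text{otherwise.}\end{cases}$$

**Lemma B.1.** *There is an orthogonal projection $\Pi$ with $H/P=\Pi-(I-\Pi)/(p-1)$. Moreover, a real vector $h$ satisfies $\Pi h=h$, $h(0)=1$ and $\|h\|_0\le P$ if and only if it is the indicator of a generator.*

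*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbb F_p$. The matrix $H$ is convolution by

$$\psi(\omega)=\frac1{p-1}\sum_{t\ne0}\chi(t\phi(\omega)).$$

For $t\ne0$,

$$\sum_{q,q'}\chi(t\,q\cdot q'+q\cdot w+q'\cdot w')=P\chi(-t^{-1}w\cdot w').$$

Thus the Fourier transform of $\psi$ is $P\psi$. The eigenvalues of the symmetric matrix $H$ are therefore $P$ and $-P/(p-1)$.

Suppose that $h$ has the stated properties, and let $\omega$ maximize $|h|$. Then

$$P|h(\omega)|=|(Hh)(\omega)|\le\sum_{\omega'}|H_{\omega\omega'}||h(\omega')|\le P|h(\omega)|.$$

Equality forces the support $\mathcal L$ to have $P$ elements, with $H_{\omega\omega'}=1$ and $h(\omega')=h(\omega)$ for all $\omega'\in\mathcal L$. So $h$ is the indicator of $\mathcal L$, and every point of $\mathcal L$ is a maximizer. Hence $\phi$ vanishes on all differences of points of $\mathcal L$.

Since $0\in\mathcal L$, the form $\phi$ and its polar bilinear form vanish on the span of $\mathcal L$. The polar form is nondegenerate, so this span has dimension at most $\nu$. It must equal $\mathcal L$.

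Conversely, the indicator $h$ of a generator has $h^{\rm T}Hh=P\|h\|_2^2$. This gives $\Pi h=h$. □

**Lemma B.2.** *Given a 3-CNF formula with $m_0\ge1$ clauses, let $\nu=12\lceil\sqrt{m_0}\rceil$. In time polynomial in $P$ one can construct $V'\subseteq V$, containing $0$, such that the generators contained in $V'$ correspond bijectively to the satisfying assignments of the occurring variables.*

*Proof.* Let $r=\nu/4$. Divide the clauses into $r$ groups, possibly empty, each involving at most $r$ variables. Write an assignment to a group's variables as a zero-padded $0/1$ vector in $\mathbb F_p^r$. Let $\mathcal R_{jj'}$ consist of the pairs of assignments that satisfy groups $j$ and $j'$ and agree on shared variables. In particular, $\mathcal R_{jj}$ contains only equal pairs.

Split $\mathbb F_p^\nu$ into four segments of length $r$, with unit vectors $e_j^1,\dots,e_j^4$. Pair segment 1 with segment 2, and segment 3 with segment 4. Let $V'$ consist of the points $(q,q')$ that obey three rules.

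1. If $q=0$, then $q'=0$.
2. If $q=e_j^t$, then $q'$ is supported in the segment paired with $t$.
3. If $q=e_j^1+e_{j'}^3$, then segments 2 and 4 of $q'$ form a pair in $\mathcal R_{jj'}$.

The generators obeying rule 1 are exactly the graphs $\{(q,Yq)\}$ with $Y^{\rm T}=-Y$. Rule 2 says that

$$Y=\operatorname{diag}\left(\begin{pmatrix}0&-X^{\rm T}\\X&0\end{pmatrix},\begin{pmatrix}0&-X'^{\rm T}\\X'&0\end{pmatrix}\right)$$

for $r\times r$ matrices $X,X'$. Rule 3 says that their columns satisfy $(X_j,X'_{j'})\in\mathcal R_{jj'}$ for all $j,j'$. Equivalently, $X=X'$ and the columns of $X$ describe one satisfying assignment. □

### B.3. The Gram matrix

Choose a large prime $p$ and a large integer $L$ such that all $L_i=L\ell_i^2/d_i$ are integers greater than $1$. These choices depend on the obstruction and not on $\nu$. Set $\mu=1/(LP)$.

Use indices $(i,\omega,t)$ with $i\in\mathcal I$, $\omega\in V$ and $1\le t\le L_i$. A *fiber* is a set of indices with fixed $(i,\omega)$. For $j=(i,\omega,t)$ and $j'=(k,\omega',t')$, define

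$$(G_0)_{jj'}=\delta_{jj'}-\frac{\mu D_{ik}}{\ell_i\ell_k}H_{\omega\omega'}+\delta_{ik}\delta_{\omega\omega'}\,\mu\beta_i\frac{L_i\delta_{tt'}-1}{L_i-1},\qquad(G_1)_{jj'}=\frac{\mu B_{ik}}{\ell_i\ell_k}.$$

*Coherence.* The matrix $G_0+G_1$ has unit diagonal. An off-diagonal entry, divided by $\mu$, is within $O(1/p+1/L)$ of either

$$\frac{B_{ik}-D_{ik}}{\ell_i\ell_k}\qquad\text{or}\qquad\frac{B_{ik}}{\ell_i\ell_k}.$$

If $c_{ik}>0$, both numbers have modulus strictly below $c_{ik}$. If $c_{ii}=0$, then $B_{ii}=D_{ii}=\beta_i=0$, so the off-diagonal entries within block $i$ vanish. Hence $G_0+G_1$ obeys (1.2) for large $p$ and $L$.

*Kernel.* Clearly $G_1\succeq0$. On a vector supported in one fiber of block $i$ with sum zero, $G_0$ acts by the scalar

$$1+\frac{\mu\beta_iL_i}{L_i-1}\ge1-2\mu>0.$$

The orthogonal complement of all such vectors consists of the vectors constant on fibers. Write such a vector as $\xi_ih_i(\omega)$. We have $\mu PL_i\xi_i=\ell_i$ and $\mu PL_i\xi_i^2=d_i$. So, in the variables $(h_i)_{i\in\mathcal I}$, the quadratic form of $\mu PG_0$ has matrix

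$$\operatorname{diag}(d)\otimes I-D\otimes\frac HP=W\otimes\Pi+\Big(\operatorname{diag}(d)+\frac{D}{p-1}\Big)\otimes(I-\Pi).$$

For large $p$, the matrix in the large parentheses is positive definite. Since $\ker W=\operatorname{span}\{\mathbf 1\}$, we obtain $G_0\succeq0$ and

$$\ker G_0=\{(i,\omega,t)\mapsto\xi_ih(\omega):\ \Pi h=h\}. \tag{B.1}$$

### B.4. The instances

A rational positive semidefinite matrix can be factored as $F^{\rm T}F$, with $F$ rational and rectangular, in polynomial time. Indeed, symmetric elimination writes it as a sum of rational rank-one matrices $ww^{\rm T}$ with positive rational weights. A weight $a/a'=aa'/a'^2$ is a sum of polynomially many rational squares. To see this, expand $aa'$ in binary and note that a power of two is a square or twice a square.

We thus obtain rational vectors $f_j$ with Gram matrix $G_0$. We also obtain rational vectors $f'_i$ with $\langle f'_i,f'_k\rangle=\mu B_{ik}/(\ell_i\ell_k)$.

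Let $0\in V'\subseteq V$. For each $j=(i,\omega,t)$ with $\omega\in V'\setminus\{0\}$, put the column $(f_j,f'_i)$ in block $i$. Set

$$b=\Big(-\sum_{i,t}\xi_if_{(i,0,t)},\ \ \sum_i\xi_iL_i(P-1)f'_i\Big).$$

Finally, put $L_i=0$ for $i\notin\mathcal I$. Add $\lfloor\sigma_i/\mu\rfloor-L_i(P-1)$ padding columns to block $i$. This number is nonnegative, since $\mu PL_i<\sigma_i$. Each padding column is a unit vector in a new row, and the entry of $b$ in that row is $1$. The result is an instance with $n=O(P^2)$, constructed in time polynomial in $P$.

We claim that its admissible real solutions correspond bijectively to the generators contained in $V'$.

Let $x$ be such a solution. Its padding entries equal $1$, so it has at most $L_i(P-1)$ other nonzero entries in block $i$. Extend these other entries to all triples $(i,\omega,t)$, using the value $\xi_i$ at $\omega=0$ and zero for $\omega\notin V'$. The first group of equations says that this extension lies in $\ker G_0$.

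By (B.1), the extension equals $\xi_ih(\omega)$, with $\Pi h=h$ and $h(0)=1$. The sparsity bound gives $\|h\|_0\le P$. By Lemma B.1, $h$ is the indicator of a generator, which lies in $V'$.

Conversely, every generator in $V'$ gives in this way an admissible vector that satisfies both groups of equations and the padding equations. This proves the claim. In the ternary case, all these solutions have entries in $\{0,1\}$.

For part (1), take $V'=V$. The graphs of skew-symmetric matrices give $p^{\nu(\nu-1)/2}$ generators, while $n=\Theta(p^{2\nu})$. Since $p$ is fixed, there are $n^{\Omega(\log n)}$ solutions.

For part (2), take a formula with $m_0$ clauses and at most one satisfying assignment, and choose $V'$ by Lemma B.2. Then $\log n=O(\sqrt{m_0})$. The instance has exactly one admissible real solution if the formula is satisfiable, and none otherwise.

Run the supposed algorithm up to its time limit and check its output. This decides satisfiability with bounded error in time $2^{O(\kappa m_0)+O(\sqrt{m_0})}$. For sufficiently small $\kappa>0$, this contradicts Lemma 2.1. □
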